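# Convergence of the affine scaling algorithm with constants independent of the data

Claude

*Autonomous unpublished manuscript*

Barnes proved that the affine scaling algorithm with a fixed radius $0<R<1$ converges to an optimal solution of a solvable, primal and dual nondegenerate linear program. We remove both nondegeneracy assumptions and show that the convergence is uniform in the data. For a solvable problem with $n$ variables and any positive feasible starting point, $k$ steps multiply the optimality gap by at most $(1-R/\sqrt n)^{k-k_0}$. The delay $k_0$ depends only on the dimensions, on $R$, and on the logarithm of the largest factor by which a variable must grow to reach an optimal solution. For a start on the central path it depends only on the dimensions and $R$. The ratio $1-R/\sqrt n$ is best possible. Our $k_0$ is in general exponential in $n$, so this is not a polynomial-time bound. We prove a similar uniform result for steps that go a fraction at most $2/3$ of the way to the boundary, with the radius capped at $n$.

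*Key words:* Linear programming, affine scaling, degeneracy, uniform rate of convergence.

## 1. The algorithm

We study the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1.1}$$

where $A$ is a real $m\times n$ matrix of rank $m$ and $1\le m<n$. Throughout, a feasible point $x^0>0$ is given, and $c$ is not in the row space of $A$ (otherwise every feasible point is optimal). The problem may be degenerate and its feasible set may be unbounded.

**Algorithm.** Given $x^k>0$, put $D_k=\operatorname{diag}(x^k)$ and

$$\lambda_k=(AD_k^2A^T)^{-1}AD_k^2c,\qquad p_k=\|D_k(c-A^T\lambda_k)\|,\qquad u^k=D_k(c-A^T\lambda_k)/p_k .$$

Choose a radius $R_k>0$, let $v^k=R_ku^k$, and set

$$x_i^{k+1}=x_i^k(1-v_i^k),\qquad i=1,\dots,n. \tag{1.2}$$

The new point minimizes $c^Tx$ subject to $Ax=b$ and $\|D_k^{-1}(x-x^k)\|\le R_k$. The algorithm of Barnes [2] is the case $R_k=R\in(0,1)$. Write $z_k=c^Tx^k$. Since $AD_ku^k=0$, we have, for every feasible $w$,

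$$z_{k+1}=z_k-R_kp_k,\qquad z_k-c^Tw=p_k\sum_{i=1}^nu_i^k\Big(1-\frac{w_i}{x_i^k}\Big). \tag{1.3}$$

To cover the longer steps of Section 3 as well, we fix $0<\rho\le1/3$ and call the radii *admissible* if, for every $k$,

$$\rho\le R_k\le n,\qquad\text{and}\qquad R_k\le1-\rho\ \text{ or }\ \max_iv_i^k\le 2/3. \tag{1.4}$$

Every fixed radius $R\in(0,1)$ is admissible, with $\rho=R(1-R)$. We assume (1.4) from now on. Define

$$V=\binom nm,\qquad \nu=\frac n\rho,\qquad C=100V^3\nu^5,\qquad \kappa(w)=\max\Big\{1,\frac{w_1}{x_1^0},\dots,\frac{w_n}{x_n^0}\Big\}. \tag{1.5}$$

**Theorem 1.1.** *Let the radii be admissible.*

(a) *If $w$ is feasible and $c^Tw\le c^Tx^k$, then*

$$x^k\ge \frac{w}{e^C\kappa(w)} \tag{1.6}$$

*and*

$$c^Tx^{k+1}-c^Tw\le\Big(1-\frac{R_k}{\sqrt n\,e^C\kappa(w)}\Big)(c^Tx^k-c^Tw). \tag{1.7}$$

(b) *If (1.1) has an optimal solution, then $x^k$ converges to a point in the relative interior of the optimal set. Otherwise $c^Tx^k\to-\infty$.*

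Under the assumptions of [2] the optimal set is a single extreme point, so (b) contains Theorem 1.1 of that paper. The main assertion is (a), in which $C$ does not depend on the entries of $A$, $b$ or $c$. In Section 2 we use it to obtain the sharp uniform rate.

The proof divides the iterations into a bounded number of intervals. On each interval, every variable either stays constant or stays proportional to one common quantity, in both cases up to a bounded factor. We then show that on each interval $\max\{1,\max_i w_i/x_i^k\}$ grows by at most a bounded factor.

We write $H=\log\nu$ and use $\nu\ge3n\ge6$ freely. By (1.4), $v_i^k\le1-\rho$. Since $p_k=\min_\lambda\|D_k(c-A^T\lambda)\|$, it follows that

$$\rho x^k\le x^{k+1}\le(1+R_k)x^k,\qquad \rho p_k\le p_{k+1}\le(1+R_k)p_k. \tag{1.8}$$

In particular $|\log(1-v_i^k)|\le H$.

A *basis* is a set $B$ of $m$ indices with $A_B$ nonsingular. It need not be feasible. Put $\lambda^B=A_B^{-T}c_B$, $s^B=c-A^T\lambda^B$ and $z^B=b^T\lambda^B$. The first lemma is known [3, 4, 16]. We include its short proof.

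**Lemma 1.2.** *For each $k$ there are weights $\omega_B\ge0$ with sum 1 such that*

$$\lambda_k=\sum_B\omega_B\lambda^B,\qquad \sum_B\omega_B\|D_ks^B\|^2\le np_k^2,\qquad \sum_B\omega_B(z_k-z^B)^2\le n^2p_k^2. \tag{1.9}$$

**Proof.** Write $D=D_k$ and take $\omega_B=\det((AD)_B)^2/\det(AD^2A^T)$. The weights sum to 1 by the Cauchy–Binet formula. By Cramer's rule, the $j$th component of $\lambda_k$ is $\det(AD^2\tilde A^T)/\det(AD^2A^T)$, where $\tilde A$ is $A$ with row $j$ replaced by $c^T$. Expanding the numerator by Cauchy–Binet gives the first relation.

Let $\hat A$ be $A$ with the row $c^T$ appended. For a basis $B$ and $i\notin B$ we have $|\det\hat A_{B\cup\{i\}}|=|s_i^B\det A_B|$. Each set of $m+1$ indices arises from at most $m+1$ pairs $(B,i)$. Hence

$$\sum_B\omega_B\|Ds^B\|^2\le(m+1)\frac{\det(\hat AD^2\hat A^T)}{\det(AD^2A^T)}=(m+1)p_k^2\le np_k^2 .$$

The last relation follows because $|z_k-z^B|=|(x^k)^Ts^B|\le\sqrt n\,\|Ds^B\|$. ∎

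For $v\in(0,1)^q$, $q\ge1$, define

$$\mu(v)=\frac{\sum v_i^2}{\sum v_i},\qquad F(v)=\sum_{i=1}^q\log\frac{1-v_i}{1-\mu(v)} .$$

Also let $\Lambda(t)=-\log(1-t)$.

**Lemma 1.3.** *Let $v\in(0,1)^q$, $\mu=\mu(v)$ and $M=\max v_i$, so that $\mu\le M$.*

(a) *If $M\le2/3$, then $F(v)\ge2(M-\mu)^3$.*

(b) *If $M\le2/3$ or $\|v\|\le1$, then $F(v)+\Lambda(\mu)\ge\mu(1-\mu)/2$.*

**Proof.** (a) Since $\sum v_i(v_i-\mu)=0$, we have $F(v)=\sum f(v_i)$, where

$$f(t)=\log\frac{1-t}{1-\mu}+\frac{t(t-\mu)}{\mu(1-\mu)},\qquad f(\mu)=0,\qquad f'(t)=\frac{(t-\mu)(2-\mu-2t)}{(1-t)\mu(1-\mu)} .$$

For $0<t\le M$ we have $2-\mu-2t\ge M-\mu\ge0$. Thus $f\ge0$ on $(0,M]$, and $f'(t)\ge4(M-\mu)(t-\mu)$ on $[\mu,M]$. Therefore $F(v)\ge f(M)\ge2(M-\mu)^3$.

(b) Write $\Lambda=\Lambda(\mu)\ge\mu$. The case $M\le2/3$ follows from (a), so let $S=\|v\|^2\le1$. We have $\Lambda(t)=t+t^2h(t)$ with $h(t)=\sum_{j\ge0}t^j/(j+2)$. Comparing series term by term gives

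$$0\le h(M)-h(\mu)\le a,\qquad\text{where } a=\Lambda(M)-\Lambda(\mu).$$

As $\sum v_i=S/\mu$,

$$\sum\Lambda(v_i)\le\frac S\mu+Sh(M)\le\frac S{\mu^2}\Lambda+a .$$

The vector $y$ with components $y_i=1-v_i/\mu$ is orthogonal to $v$, and $\|y\|^2=q-S/\mu^2$. Hence $F(v)\ge\|y\|^2\Lambda-a$.

Suppose $v_1=M$, and let $e_1$ be the first unit vector. Then $y_1=y^T(e_1-Mv/S)$ and $\|e_1-Mv/S\|^2=1-M^2/S\le2(1-M)$. By the Cauchy–Schwarz inequality,

$$\|y\|^2\ge\frac{(M-\mu)^2}{2\mu^2(1-M)}=\frac{G^2}2,\qquad\text{where } G=\frac{\sinh(a/2)}{\sinh(\Lambda/2)} .$$

With $r=a/\Lambda$ we obtain $F(v)+\Lambda\ge\Lambda(1-r+G^2/2)$. If $r\ge1$, then $G\ge r$ and the factor in parentheses is at least $1/2$. If $r\le1$, the bounds $t\le\sinh t\le te^t$ give $G^2\ge r^2(1-\mu)$. The factor is then at least $1-r+r^2(1-\mu)/2\ge(1-\mu)/2$. ∎

The next lemma concerns a sequence that increases except near a finite set. The distance to the empty set is taken to be $\infty$.

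**Lemma 1.4.** *Let $Z\subset\mathbb R$ have at most $V$ points. Let $(t_k)$ be indexed by an interval of integers, and put $\Delta_k=\operatorname{dist}(t_k,Z)$. Suppose that $|t_{k+1}-t_k|\le3H$, and that $t_{k+1}\ge t_k+1/(3\nu)$ whenever $\Delta_k>6H$. Call $k$ near if $\Delta_k\le10H$, and far otherwise. Then the near indices form at most $V$ maximal blocks of consecutive integers, $t_k$ varies by at most $23VH$ on each block, and*

$$\sum_{k\text{ far}}e^{-\Delta_k}\le12V\nu^{-9}.$$

**Proof.** Put $\delta=1/(3\nu)$. If $\operatorname{dist}(a,Z)>9H$ and $t_j\ge a$, then $t_{j+1}>a$. This is clear if $\Delta_j>6H$, and otherwise it holds because $t_j>a+3H$. For a far index $k$, apply this observation with $a=t_k$ and with $a=t_k+\delta$. It shows that all earlier terms are less than $t_k$ and all later terms are at least $t_k+\delta$.

From each block choose a term and a point of $Z$ within $10H$ of it. Two blocks are separated by a far index $k$, and their chosen terms lie on opposite sides of $t_k$. So do their chosen points, since $\Delta_k>10H$. Thus there are at most $V$ blocks.

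Every number between two terms of a block is within $11.5H$ of $Z$. The set of numbers within this distance of $Z$ has measure at most $23VH$, which bounds the variation on the block.

Finally, the far terms are at least $\delta$ apart. Summing on both sides of each point of $Z$ bounds the series by $2Ve^{-10H}/(1-e^{-\delta})\le12V\nu^{-9}$. ∎

We now divide the iterations into intervals. Let $\bar z_k$ be the value $z^B$ nearest to $z_k$, taking the smaller one in a tie, and put $g_k=|z_k-\bar z_k|$. By (1.9), $g_k\le np_k$. Call $k$ *approaching* if $z_k>\bar z_k$, and *receding* otherwise.

A *run* is a maximal set of indices having the same type and the same $\bar z_k$. Since $z_k$ decreases strictly, each run is an interval, possibly infinite. There are at most $V$ runs of each type. Call $k$ *regular* if $k-1,k,k+1,k+2$ belong to one run. The regular indices of a run are consecutive, and at most three of its indices are irregular.

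For regular $k$ we have $g_k>0$, and we put $\mu_k=R_kp_k/g_k$. Then $g_{k+1}=(1-\mu_k)g_k$ in an approaching run, and $g_{k+1}=(1+\mu_k)g_k$ in a receding run. We claim that

$$\frac1n\le\frac{p_k}{g_k}\le\nu,\qquad \mu_k\ge\frac1\nu,\qquad \frac1{2\nu}\le\Big|\log\frac{g_{k+1}}{g_k}\Big|\le2H. \tag{1.10}$$

The lower bounds follow from $g_k\le np_k$ and $R_k\ge\rho$. For the upper bounds we use (1.8). In an approaching run, $g_k>\rho p_k$ and $g_{k+1}>\rho p_{k+1}\ge\rho^2p_k\ge g_k/\nu^2$. In a receding run, $g_k\ge R_{k-1}p_{k-1}$. Hence $p_k\le(1+1/\rho)g_k\le\nu g_k$ and $1+\mu_k\le1+n\nu\le\nu^2$.

Fix a run and write $\bar z$ for its value of $\bar z_k$. Introduce an extra coordinate, numbered 0, by

$$x_0^k=1,\qquad v_0^k=0,\qquad s_0^B=z^B-\bar z,\qquad u_0^k=(b^T\lambda_k-\bar z)/p_k .$$

Then $p_ku_i^k=\sum_B\omega_Bx_i^ks_i^B$ for $0\le i\le n$, and

$$z_k-\bar z=p_k\sum_{i=0}^nu_i^k. \tag{1.11}$$

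For regular $k$ and $0\le i\le n$ define

$$\zeta_i^k=\log(x_i^k/g_k),\qquad Z_i=\{-\log|s_i^B|:s_i^B\ne0\},\qquad \Delta_i^k=\operatorname{dist}(\zeta_i^k,Z_i).$$

The following estimate takes the place of a condition number:

$$|u_i^k|\le\nu^3e^{-\Delta_i^k}. \tag{1.12}$$

To prove it, let $Y_B=x_i^ks_i^B/g_k$ and $\Delta=\Delta_i^k$. Each $Y_B$ satisfies $|Y_B|\le e^{-\Delta}$ or $|Y_B|\ge e^{\Delta}$, so $|Y_B|\le e^{-\Delta}(1+Y_B^2)$. By (1.9), $\sum\omega_BY_B^2\le4n^2p_k^2/g_k^2$. For $i=0$ this uses $|z^B-\bar z|\le2|z^B-z_k|$, which holds because $\bar z$ is nearest to $z_k$. Therefore

$$|u_i^k|\le\frac{g_k}{p_k}\sum_B\omega_B|Y_B|\le e^{-\Delta}(n+4n^2\nu)\le\nu^3e^{-\Delta}.$$

Since $R_k\le\nu/3$, (1.12) gives

$$|\log(1-v_i^k)|\le\nu^4e^{-\Delta_i^k}\le\nu^{-2}\qquad\text{if }\Delta_i^k>6H. \tag{1.13}$$

Now $\zeta_i^{k+1}-\zeta_i^k=\log(1-v_i^k)-\log(g_{k+1}/g_k)$, and $1/(2\nu)-\nu^{-2}\ge1/(3\nu)$. By (1.10) and (1.13), Lemma 1.4 applies on the regular indices of the run. We apply it to $\zeta_i^k$ and $Z_i$ in an approaching run, and to $-\zeta_i^k$ and $-Z_i$ in a receding run.

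An *epoch* is a maximal interval of regular indices of a run on which the set

$$N=\{i\in\{0,\dots,n\}:\Delta_i^k\le10H\}$$

is constant. By Lemma 1.4 a run contains at most $2V(n+1)+1$ epochs. Hence, over all runs,

$$\#\{\text{epochs}\}+\#\{\text{irregular indices}\}\le2V\big(2V(n+1)+4\big)\le4V^2\nu. \tag{1.14}$$

Put $W=23VH$. For an epoch $E$ and $k,l\in E$, Lemma 1.4, (1.12) and (1.13) give

$$|\zeta_i^k-\zeta_i^l|\le W\qquad(i\in N), \tag{1.15}$$

$$|u_i^k|\le\nu^{-7},\qquad\sum_{j\in E}|u_i^j|\le12V\nu^{-6},\qquad\sum_{j\in E}|\log(1-v_i^j)|\le V\qquad(i\notin N). \tag{1.16}$$

Since $\zeta_0^k=-\log g_k$, it follows from (1.10) and (1.15) that

$$|E|\le2\nu W+1\qquad\text{if }0\in N. \tag{1.17}$$

In the approaching epochs with $0\notin N$ we use $\Phi_k=\sum_{i\in N}\zeta_i^k$. Up to sign, this is a local Karmarkar potential of the kind introduced by Tsuchiya [14]. By (1.15) it varies by at most $nW$ on the epoch.

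**Lemma 1.5.** *Let $k$ and $k+1$ lie in an approaching epoch with $0\notin N$. Let $P\subseteq N$ be such that $u_i^k>0$ on $P$ and $u_i^k\le\nu^{-6}$ on $N\setminus P$. Put*

$$\beta=\nu\sum_{i\in\{0,\dots,n\}\setminus P}\max\{u_i^k,0\}.$$

*Then $\beta\le\nu^{-4}$, $P\ne\emptyset$, and the subvector $v_P^k$ satisfies*

$$\mu_k\ge\mu(v_P^k)-\beta,\qquad \Phi_{k+1}-\Phi_k\ge F(v_P^k)-\nu\beta .$$

*If $P\ne N$, then also $\Phi_{k+1}-\Phi_k\ge1/(2\nu^2)$.*

**Proof.** We omit the superscript $k$ and write $\mu_P=\mu(v_P)$. The bound on $\beta$ follows from (1.16). By (1.11) and $g_k/p_k\ge1/\nu$,

$$\sum_{i\in P}u_i\ge\frac{g_k}{p_k}-\frac\beta\nu\ge(1-\beta)\frac{g_k}{p_k}>0 .$$

So $P\ne\emptyset$ and $\mu_P\le R_k/\sum_Pu_i\le\mu_k/(1-\beta)$. Since $\mu_P\le1-\rho$, this yields $\mu_k\ge\mu_P-\beta$. By convexity,

$$\Lambda(\mu_k)-\Lambda(\mu_P)\ge\frac{\mu_k-\mu_P}{1-\mu_P}\ge-\frac\beta\rho. \tag{1.18}$$

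We have

$$\Phi_{k+1}-\Phi_k=\sum_{i\in N}\big[\log(1-v_i)+\Lambda(\mu_k)\big].$$

By (1.18), the terms with $i\in P$ sum to at least $F(v_P)-\nu\beta$. For $i\in N\setminus P$ we have $v_i\le\nu^{-5}/3$, so each remaining term is at least $\Lambda(\mu_k)-\nu^{-5}>0$. This proves the first bound on $\Phi_{k+1}-\Phi_k$.

By (1.4), Lemma 1.3(b) applies to $v_P$ and gives $F(v_P)+\Lambda(\mu_P)\ge\rho\mu_P/2$. It follows that

$$F(v_P)+\Lambda(\mu_k)\ge\rho\mu_k/2-\beta/\rho .$$

Here we use the first inequality of (1.18) if $\mu_k\ge\mu_P$, and both inequalities otherwise. Since $\rho\ge2/\nu$ and $\mu_k\ge1/\nu$, for $P\ne N$ we get

$$\Phi_{k+1}-\Phi_k\ge\frac{\rho\mu_k}2-2\nu\beta-\nu^{-5}\ge\nu^{-2}-2\nu^{-3}-\nu^{-5}\ge\frac1{2\nu^2}.$$

This completes the proof. ∎

**Proof of Theorem 1.1.** (a) Let $K_k=\max\{1,w_1/x_1^k,\dots,w_n/x_n^k\}$. Then $K_0=\kappa(w)$, and $K_{k+1}\le\nu K_k$ by (1.8). Let $E$ be an epoch with first index $a$, and let $l\in E$ satisfy $z_l\ge c^Tw$. We show that

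$$\log(K_l/K_a)\le24V\nu^4. \tag{1.19}$$

By (1.16),

$$w_i/x_i^j\le e^VK_a\qquad(j\in E,\ i\notin N,\ i\ge1). \tag{1.20}$$

If $E$ is receding, then $g_l\ge g_a$, and (1.15) gives $x_i^l\ge e^{-W}x_i^a$ for $i\in N$. Thus $K_l\le e^WK_a$. If $0\in N$, then (1.17) gives $K_l\le\nu^{2\nu W}K_a$. Since $H^2\le\nu$, both bounds imply (1.19).

There remains the case of an approaching epoch with $0\notin N$. Call an index $j\in E$ *balanced* if $u_i^j>\nu^{-6}$ for every $i\in N$. Let $j$ be the last balanced index in $[a,l]$, or let $j=a$ if there is none. At each index strictly between $j$ and $l$, Lemma 1.5 applies with $P=\{i\in N:u_i>\nu^{-6}\}\ne N$. So $\Phi$ increases by at least $1/(2\nu^2)$ at each of these steps, and

$$l-j\le2n\nu^2W+1\le\nu^3W .$$

Suppose $j$ is balanced. Since $z_j\ge c^Tw$, (1.3) gives

$$\sum_{i=1}^nu_i^j\frac{w_i}{x_i^j}\le\sum_{i=1}^nu_i^j\le n .$$

On the left, the terms with $i\in N$ are nonnegative, and the others are at least $-e^VK_a$ by (1.20). Hence, for $i\in N$,

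$$\nu^{-6}w_i/x_i^j\le n+ne^VK_a\le\nu e^VK_a .$$

Thus $K_j\le\nu^7e^VK_a$. This also holds trivially if $j=a$. Consequently

$$\log(K_l/K_a)\le V+7H+\nu^3WH=V+7H+23V\nu^3H^2\le24V\nu^4,$$

which proves (1.19).

Now let $z_k\ge c^Tw$. By (1.14), the indices $0,\dots,k$ split into at most $4V^2\nu$ pieces, each an initial segment of an epoch or a single irregular index. The quantity $\log K$ grows by at most $24V\nu^4$ within a piece, and by at most $H\le V\nu^4$ between consecutive pieces. Hence $K_k\le e^CK_0$, which gives (1.6). Since $|1-w_i/x_i^k|\le K_k$, (1.3) now yields

$$z_k-c^Tw\le\sqrt n\,e^C\kappa(w)\,p_k, \tag{1.21}$$

and (1.7) follows.

(b) By (1.7), $\lim z_k\le c^Tw$ for every feasible $w$. So $z_k$ tends to the infimum of (1.1), which is $-\infty$ if there is no optimal solution.

Suppose there is one. Let $\sigma$ be the least nonzero value of $|s_i^B|$ over all bases and all $1\le i\le n$. By Lemma 1.2,

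$$\|x^{k+1}-x^k\|_1\le\frac{R_k}{p_k}\sum_B\omega_B\sum_{i=1}^n(x_i^k)^2|s_i^B|\le\frac{R_k}{\sigma p_k}\sum_B\omega_B\|D_ks^B\|^2\le\frac n\sigma(z_k-z_{k+1}).$$

Thus $x^k$ converges, and its limit is optimal. By (1.6), the limit is positive in every coordinate in which some optimal solution is positive. It therefore lies in the relative interior of the optimal set. ∎

## 2. The uniform rate of convergence

The ratio in (1.7) is very close to 1. We now show that the algorithm achieves the ratio $1-R_k/\sqrt n$ apart from a bounded total shortfall. Fix a feasible point $w$ with $c^Tw\le c^Tx^0$, and put

$$\gamma_k=c^Tx^k-c^Tw,\qquad \kappa=\kappa(w),\qquad Q=6V\nu(C+\log\kappa).$$

Let $I=\{k:\gamma_{k+1}\ge0\}$. For $k\in I$ we have $\gamma_k>0$. If $w$ is optimal, then $\gamma_k$ is the optimality gap and $I$ contains every index.

**Theorem 2.1.** *For admissible radii there are numbers $\varepsilon_k\in[0,1]$, $k\in I$, such that*

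$$\gamma_{k+1}\le\Big(1-(1-\varepsilon_k)\frac{R_k}{\sqrt n}\Big)\gamma_k,\qquad\sum_{k\in I}\varepsilon_k\le Q. \tag{2.1}$$

*In particular, for a fixed radius $R\in(0,1)$ and every $k\ge0$,*

$$c^Tx^k-c^Tw\le\Big(1-\frac R{\sqrt n}\Big)^{k-4Q}(c^Tx^0-c^Tw). \tag{2.2}$$

Call an index $k\in I$ *ordinary* if it is regular and approaching and $g_k\ge\bar z_k-c^Tw$. For such $k$ put

$$\tau_k=\max\{\bar z_k-c^Tw,0\}/g_k\in[0,1].$$

**Lemma 2.2.** *At most $5V\nu(C+\log\kappa)$ indices of $I$ are not ordinary. The sum of $\tau_k$ over the ordinary indices is at most $V\nu$.*

**Proof.** For regular $k\in I$ we have $\gamma_k\ge R_kp_k$. Hence (1.10) and (1.21) give

$$g_k/\nu\le\gamma_k\le\nu^2e^C\kappa\,g_k .$$

If $k$ lies in a receding run whose first regular index is $a$, then

$$g_a\le g_k\le\nu\gamma_a\le\nu^3e^C\kappa\,g_a .$$

If $k$ lies in an approaching run and is not ordinary, then

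$$g_k<\bar z-c^Tw\le\gamma_k\le\nu^2e^C\kappa\,g_k .$$

In either kind of run, the numbers $\log g_k$ in question lie in an interval of length $C+\log\kappa+3H$. By (1.10) they are at least $1/(2\nu)$ apart. Adding the irregular indices, we get at most

$$2V\big(2\nu(C+\log\kappa+3H)+4\big)\le5V\nu(C+\log\kappa)$$

indices in all.

The ordinary indices of an approaching run are consecutive, and two successive ones satisfy $\tau_k\le(1-1/\nu)\tau_{k+1}$. As $\tau_k\le1$, their sum over the run is at most $\nu$. There are at most $V$ such runs. ∎

**Proof of Theorem 2.1.** Take $\varepsilon_k=\max\{0,1-\sqrt n\,p_k/\gamma_k\}$. The first inequality of (2.1) then follows from (1.3).

Let $k$ be ordinary with $\varepsilon_k>0$, so that $p_k<\gamma_k$. By (1.11),

$$\gamma_k\le(\bar z_k-c^Tw)+p_k|u_0^k|+\sqrt n\,p_k .$$

If $\bar z_k>c^Tw$, then $\gamma_k>g_k$. So in every case $\varepsilon_k\le\tau_k+|u_0^k|$.

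Within a run the numbers $\zeta_0^k$ are at least $1/(2\nu)$ apart. By (1.12), the sum of $|u_0^k|$ over the regular indices of the run is therefore at most

$$\frac{2V\nu^3}{1-e^{-1/(2\nu)}}\le8V\nu^4 .$$

Together with Lemma 2.2 this gives

$$\sum_{k\in I}\varepsilon_k\le5V\nu(C+\log\kappa)+V\nu+8V^2\nu^4\le Q .$$

For (2.2) we may assume $\gamma_k\ge0$, so that $0,\dots,k-1\in I$. With $t=R/\sqrt n<3/4$,

$$1-t+t\varepsilon_j\le(1-t)e^{4t\varepsilon_j}\le(1-t)^{1-4\varepsilon_j}.$$

Multiplying over $j<k$ proves (2.2). ∎

Thus, for a fixed radius $R\in(0,1)$, an optimal solution $x^*$ and $0<\varepsilon<1$, the gap is at most $\varepsilon$ times its initial value once

$$k\ge\frac{\sqrt n}R\log\frac1\varepsilon+24V\nu\log\kappa(x^*)+2400V^4\nu^6,\qquad\nu=\frac n{R(1-R)}. \tag{2.3}$$

The last two terms do not depend on $\varepsilon$. For fixed $R$ they are polynomial in $n$ and $\log\kappa(x^*)$ when $m$ or $n-m$ is fixed, but in general they are exponential in $n$.

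Suppose $x^0$ is on the central path. This means that $x_i^0s_i=t>0$ for all $i$, for some $s=c-A^T\lambda$. Every feasible $w$ with $c^Tw\le c^Tx^0$ then satisfies $\sum w_i/x_i^0=s^Tw/t\le n$, so $\kappa(w)\le n$. In this case (2.3) gives a bound in terms of $m$, $n$, $R$ and $\varepsilon$ alone. Moreover, by (1.6), each $x_i^k$ stays within the factor $ne^C$ of the largest value of $x_i$ among feasible points with $c^Tx\le c^Tx^k$.

Taking a nonoptimal $w$ lets us compare the algorithm with any other way of moving through the same family of ellipsoids.

**Corollary 2.3.** *Fix $R\in(0,1)$. Let $y^0=x^0,y^1,\dots,y^T$ be feasible points with $\|\operatorname{diag}(y^j)^{-1}(y^{j+1}-y^j)\|\le R$ for $j<T$, and put $d=T\log\frac1{1-R}$. Then the algorithm with radius $R$ satisfies $c^Tx^k\le c^Ty^T$ for all*

$$k\ge\frac{\sqrt n}R(d+1)+24V\nu(C+d+1).$$

**Proof.** Write $y$ for the last point $y^T$. We may assume $c^Ty<c^Tx^0$. Since $e^{-d}x^0\le y\le e^dx^0$, the point $w=y+e^{-d}(y-x^0)$ is feasible and $\log\kappa(w)\le d+1$. Also

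$$\frac{c^Ty-c^Tw}{c^Tx^0-c^Tw}=\frac{e^{-d}}{1+e^{-d}}\ge e^{-d-1}.$$

The result follows from (2.2). ∎

We close this section by showing that three features of these results are necessary.

*The ratio in (2.2) cannot be lowered, even for nondegenerate problems.* For any $1\le m<n$, choose $A$ of rank $m$ with $A\mathbf 1=0$, where $\mathbf 1=(1,\dots,1)^T$. For $b=0$ and $c=x^0=\mathbf 1$, the optimal solution is 0 and $x^k=(1-R/\sqrt n)^k\mathbf 1$.

Now perturb $c$ and $x^0$, and put $b=Ax^0$. The pairs $(b,c)$ that are primal or dual degenerate lie in finitely many proper subspaces, so arbitrarily small perturbations avoid them. The feasible point $x^0-\mathbf 1+\|x^0-\mathbf 1\|_\infty\mathbf 1$ tends to 0 with the perturbation. As $c$ is near $\mathbf 1$, the optimal solution $x^*$ tends to 0 too, and eventually $\kappa(x^*)=1$. By continuity, for each fixed $k$ the ratio $\gamma_k/\gamma_0$ tends to $(1-R/\sqrt n)^k$. Hence no smaller ratio is valid with a delay independent of the data. In particular, the asymptotic ratio $1-R/\sqrt{n-m}$ of [2, Theorem 2.1] does not hold uniformly.

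*The delay must grow at least like $\log\kappa$.* Minimize $x_2$ subject to $x_1+x_2=1$, $x\ge0$, starting from $x_1^0=1/\kappa$. The gap after $k$ steps is at least $1-(1+R)^k/\kappa$.

*Inequality (1.6) has no analogue for $R=1$.* Minimize $x_1+\varepsilon x_2$ subject to $x_3=1$, $x\ge0$, starting from $\mathbf 1$, where $0<\varepsilon\le1/2$. One step of radius 1 gives $x_1^1\le\varepsilon^2/2$ and $c^Tx^1\ge\varepsilon/2$. The point $w=(\varepsilon/2,0,1)^T$ has $\kappa(w)=1$ and $c^Tw\le c^Tx^1$, but $w_1/x_1^1\ge1/\varepsilon$.

## 3. A long-step version of the method

In practice one moves a fixed fraction $\theta$ of the way to the boundary. We take $0<\theta\le2/3$ and cap the radius at $n$:

$$R_k=\min\Big\{n,\ \frac\theta{\max_{1\le i\le n}u_i^k}\Big\}, \tag{3.1}$$

with $R_k=n$ if the maximum is not positive. These radii are admissible with $\rho=\theta/2$, so Theorem 1.1 applies. The longer steps give a ratio that does not depend on the dimension.

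**Theorem 3.1.** *Let $w$ be an optimal solution of (1.1), and let the radii be given by (3.1) with $0<\theta\le2/3$. Define $\gamma_k$ and $Q$ as in Section 2, with $\rho=\theta/2$. Then $R_k=n$ for at most $Q$ indices, and there are $\varepsilon_k\ge0$ such that*

$$\gamma_{k+1}\le(1-\theta+\varepsilon_k)\gamma_k,\qquad\sum_{k=0}^\infty\varepsilon_k^3\le Q. \tag{3.2}$$

*Consequently, for each $\varepsilon>0$, at most $Q/\varepsilon^3$ iterations have $\gamma_{k+1}>(1-\theta+\varepsilon)\gamma_k$. Moreover, for all $k$,*

$$\gamma_k\le(1-\theta)^k\exp\big(3Q^{1/3}k^{2/3}\big)\gamma_0. \tag{3.3}$$

**Proof.** At a regular approaching index we have $R_kp_k<g_k\le np_k$, so $R_k<n$. The first assertion now follows from Lemma 2.2.

Take $\varepsilon_k=\max\{0,\theta-R_kp_k/\gamma_k\}\le1$. For regular approaching $k$ put $d_k=\max\{0,\theta-\mu_k\}$. If $k$ is ordinary, then $\gamma_k\le(1+\tau_k)g_k$, so $R_kp_k/\gamma_k\ge\mu_k-\tau_k$. Hence $\varepsilon_k\le d_k+\tau_k$ and

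$$\varepsilon_k^3\le4d_k^3+4\tau_k. \tag{3.4}$$

We claim that $\sum_{k\in E}d_k^3\le3\nu W$ for every approaching epoch $E$. If $0\in N$, this follows from (1.17).

Suppose $0\notin N$. Whenever $k,k+1\in E$, apply Lemma 1.5 with $P=\{i\in N:u_i^k>0\}$, and write $\beta_k$ for its $\beta$. Only indices outside $N$ contribute to $\beta_k$, so $\sum_k\beta_k\le12V\nu^{-4}$ by (1.16).

Since $R_k<n$, the largest component of $v^k$ equals $\theta$. An index attaining it has $u_i^k>\theta/n\ge1/\nu$, so it belongs to $P$ by (1.16). Lemmas 1.3(a) and 1.5 give

$$2\big(\theta-\mu(v_P^k)\big)^3\le\Phi_{k+1}-\Phi_k+\nu\beta_k,\qquad d_k\le\theta-\mu(v_P^k)+\beta_k .$$

Therefore $d_k^3\le2(\Phi_{k+1}-\Phi_k)+3\nu\beta_k$. Summing, and allowing 1 for the last index of $E$ if there is one, we obtain

$$\sum_{k\in E}d_k^3\le2nW+36V\nu^{-3}+1\le3\nu W .$$

This proves the claim.

By (3.4), (1.14) and Lemma 2.2,

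$$\sum_k\varepsilon_k^3\le5V\nu(C+\log\kappa)+4V\nu+48V^2\nu^2W\le Q .$$

This proves (3.2) and the count of slow iterations. Finally, $1-\theta+\varepsilon_j\le(1-\theta)e^{3\varepsilon_j}$, and Hölder's inequality gives $\sum_{j<k}\varepsilon_j\le Q^{1/3}k^{2/3}$. These two bounds yield (3.3). ∎

## 4. Acknowledgments of earlier work

The algorithm is due to Dikin [5], whose convergence proof assumes only primal nondegeneracy; see [16]. It was rediscovered by Barnes [2] and by Vanderbei, Meketon and Freedman [17].

The closest earlier results concern degenerate problems. Tsuchiya [14] proved convergence to an optimum for the radius $1/8$. Tseng and Luo [13] showed that the iterates converge for the step rules of Dikin and Barnes, with asymptotic ratio at most $1-R/\sqrt n$ measured against their own limit. They proved the limit optimal for sufficiently small steps. The estimate of $\|x^{k+1}-x^k\|_1$ in our proof of Theorem 1.1(b) is a form of their argument.

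Tsuchiya and Muramatsu [15] proved convergence to the relative interior of the optimal set for step fractions $\theta\le2/3$, with asymptotic ratio $1-\theta$. Simpler proofs appear in [11, 12], and Saigal [12] obtains optimality for slightly larger fractions that depend on the number of vanishing variables. These papers also prove convergence of the dual estimates for $\theta\le2/3$, which we do not study and which can fail beyond $2/3$ [7]. Dikin and Roos [6] treated the radius 1 for homogeneous problems. Mascarenhas [9] showed that the fraction $0.999$ can lead to a nonoptimal limit.

As far as we know, the rate estimates in this literature are asymptotic or involve constants that depend on the data. Our contribution is the data-independent inequality (1.6), valid for every fixed $R<1$ and for rule (3.1), together with the uniform rates (2.2) and (3.2) that follow from it.

Several of our tools are borrowed. The averaging formula in Lemma 1.2 goes back at least to Dikin's proof [16]; see also Ben-Tal and Teboulle [3]. Its second-moment bound is the volume sampling inequality of Dereziński and Warmuth [4]. The potential $\Phi$ descends from Karmarkar [8] through [14], and Lemma 1.3(a) is a quantitative form of the inequality behind the bound $2/3$ in [15].

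The division of a path into pieces on which each variable is roughly constant or proportional to a gap is familiar for the central path, from Vavasis and Ye [18] and from Allamigeon, Dadush, Loho, Natura and Végh [1]. The latter paper obtains a bound depending only on the dimensions for a different, path-following method, which is kept near the central path by design. The coordinatewise maxima mentioned after (2.3) form its max central path. The algorithm studied here has no centering step, and (1.6) supplies the corresponding control.

Megiddo and Shub [10] showed that affine scaling trajectories can pass near every vertex of a Klee–Minty cube. We have not tried to optimize the dependence of our constants on $V$ and $\nu$.
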